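# Conformal ellipsoids through affine test functions: a short proof of finite sample coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Henderson, Mazoyer and Gamboa that provides an explicit prediction ellipsoid in multivariate regression under exchangeability alone. We obtain the same center, matrix and radius. The proof writes the Mahalanobis score as a supremum of ratios over affine functions, and removes one nonnegative term from the denominator. No updating formula for a mean, a covariance or an inverse is needed. The same representation yields an ellipsoid inside the exact conformal region, and hence a rate for the volume lost by the approximation.

**Keywords.** Conformal prediction, confidence ellipsoid, leverage score, Christoffel function

## 1 Introduction

A point prediction is more useful when it comes with a set that contains the true output with a prescribed probability. Conformal inference [13] builds such sets from exchangeable data by ranking a score. For vector outputs, a natural score is an empirical Mahalanobis distance. To preserve exchangeability, however, the mean and the covariance must include the unknown output. Every score then moves with the candidate output, and the conformal region need not even be convex [5].

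Henderson, Mazoyer and Gamboa overcome this difficulty by enclosing the region in an explicit ellipsoid. Their main theorem ([3, Theorem 1], detailed in [2, Theorem 3.1]) can be summarised as follows.

**Theorem 1.1.** *Let $(X_i,Y_i)_{1\le i\le n+1}$ be exchangeable in $\mathbb R^k\times\mathbb R^\ell$, and let $\alpha\in[1/(n+1),1)$. There are explicit $\widetilde Y_{n+1}$, $\mathcal A_n\succ0$ and $\rho_{n,\alpha}$, computed from the first $n$ pairs and $X_{n+1}$, such that*
$$\mathbb P\big((Y_{n+1}-\widetilde Y_{n+1})^\top\mathcal A_n^{-1}(Y_{n+1}-\widetilde Y_{n+1})\le\rho_{n,\alpha}\big)\ge1-\alpha .$$

The content of this result lies in the formulas, which are given in Theorem 3.1. The only earlier proof that we know is the original one, outlined in [2, Section 3.4]. It treats the centered data matrix as a rank one perturbation and uses Sherman–Morrison inversion to compute the whole $(n+1)\times(n+1)$ score matrix as a function of the candidate. It then relates the constant part of this matrix to a regularized projector built on the first $n$ points (Lemmas B.2 to B.4 there). Finally, it identifies the resulting quadric.

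We keep the strategy of [2], which is to bound the first $n$ scores independently of the candidate, but we remove the computation of the score matrix. Once the score is written as a supremum of ratios, the bound follows from $t^2\ge0$, and the radius follows from the monotonicity of $t\mapsto t/(1+t)$. What remains is one Cauchy–Schwarz inequality and one completion of squares.

Let us discuss where these ingredients come from. The supremum that we use is a leverage score for a design with an intercept [4], and its link with the Mahalanobis distance is classical. It is also the extremal description of the reciprocal Christoffel function in degree one [6]. The behaviour of leverages when a row is added is well known, and is combined with a symmetry argument in [1] for matrix sampling. Christoffel functions were introduced as conformal scores in [12], where the transductive version relies on incremental updates. The empirical Chebyshev inequalities of [10, 11] also pass from $n+1$ points to $n$ points, by updating formulas, but their radius is deterministic. Inner and outer approximations of conformal regions are studied for other scores in [7, 8, 9]. Our contribution is to show that the extremal description gives the ellipsoid of [2] directly, together with a matching inner bound. The comparison with conformal balls in [2, Section 4] is a separate result, which we do not revisit.

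Section 2 proves the usual rank lemma. Section 3 states and proves the main theorem. Section 4 measures the cost of the approximation. The proofs of the complementary results, which the main theorem does not use, are in Appendix A.

## 2 Background on conformal inference

Fix $\alpha\in[1/(n+1),1)$ and set $n_\alpha=\lceil(1-\alpha)(n+1)\rceil\in\{1,\dots,n\}$. Given scores $s_1,\dots,s_{n+1}$, we write $s_{(n_\alpha)}$ for the $n_\alpha$-th smallest of the *first $n$* scores. The next lemma is standard [13]. Ties are allowed.

**Lemma 2.1.** *If $(s_1,\dots,s_{n+1})$ is exchangeable, then $\mathbb P(s_{n+1}\le s_{(n_\alpha)})\ge1-\alpha$.*

*Proof.* Call an index $i$ high if at least $n_\alpha$ of the $n+1$ scores are strictly smaller than $s_i$. In a nondecreasing ordering of the scores, the first $n_\alpha$ indices are not high. Hence at most $n+1-n_\alpha\le\alpha(n+1)$ indices are high. All indices have the same probability of being high, so this probability is at most $\alpha$. Finally, $n+1$ is high exactly when $s_{n+1}>s_{(n_\alpha)}$. ∎

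## 3 A variational score and the main result

### 3.1 Notations

Let $k\ge0$, $\ell\ge1$ and $p=k+\ell$. We are given a deterministic measurable predictor $\widehat f:\mathbb R^k\to\mathbb R^\ell$. For a candidate residual $z\in\mathbb R^\ell$, set
$$R_i=Y_i-\widehat f(X_i),\qquad V_i=\begin{pmatrix}X_i\\R_i\end{pmatrix},\qquad V_{n+1}(z)=\begin{pmatrix}X_{n+1}\\z\end{pmatrix},$$
and $V_i(z)=V_i$ for $i\le n$. The averages $\overline V_n,\overline X_n,\overline R_n$ are taken over the first $n$ points. For a fixed ridge parameter $\lambda\ge0$, let
$$\widehat\Sigma=\frac1n\sum_{i=1}^n(V_i-\overline V_n)(V_i-\overline V_n)^\top+\lambda I_p=\begin{pmatrix}\widehat\Sigma^{XX}&\widehat\Sigma^{XR}\\\widehat\Sigma^{RX}&\widehat\Sigma^{RR}\end{pmatrix}.$$
If $\lambda>0$, as in [2], then $\widehat\Sigma\succ0$. If $\lambda=0$, as in [3], we assume that $\widehat\Sigma\succ0$ almost surely, since the ellipsoid is otherwise undefined, and we work on that event. The squared Mahalanobis distance of the calibration sample is
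$$D(v)=(v-\overline V_n)^\top\widehat\Sigma^{-1}(v-\overline V_n),\qquad v\in\mathbb R^p .$$

### 3.2 Construction of the score

For an affine function $\varphi(v)=a+b^\top(v-\overline V_n)$, set
$$Q(\varphi):=\sum_{j=1}^n\varphi(V_j)^2+n\lambda\|\nabla\varphi\|^2=n\big(a^2+b^\top\widehat\Sigma b\big).\tag{1}$$
The second equality holds because the vectors $V_j-\overline V_n$ sum to zero. In particular, $Q(\varphi)>0$ when $\varphi\ne0$. Taking suprema over the nonzero affine functions, we define
$$h(v)=\sup_\varphi\frac{\varphi(v)^2}{Q(\varphi)},\qquad s_i(z)=\sup_\varphi\frac{\varphi(V_i(z))^2}{Q(\varphi)+\varphi(V_{n+1}(z))^2}\quad(1\le i\le n+1).\tag{2}$$
Up to an increasing affine map, $s_i(z)$ is the joint Mahalanobis score of [2] (Proposition 4.1). The proof of the main theorem does not need this fact.

### 3.3 The ellipsoid $\mathcal E^n_\alpha$: main theorem

Let $q_{n,\alpha}$ be the $n_\alpha$-th smallest of $D(V_1),\dots,D(V_n)$. With $X^c_{n+1}=X_{n+1}-\overline X_n$ and $\widehat A_n=\widehat\Sigma^{RX}(\widehat\Sigma^{XX})^{-1}$, set
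$$\mathcal A_n=\widehat\Sigma^{RR}-\widehat A_n\widehat\Sigma^{XR},\qquad Z_0^n=\overline R_n+\widehat A_nX^c_{n+1},\qquad d_X=(X^c_{n+1})^\top(\widehat\Sigma^{XX})^{-1}X^c_{n+1}.$$
When $k=0$, the terms involving $X$ are zero.

**Theorem 3.1** (Henderson, Mazoyer and Gamboa). *Assume that $(X_i,Y_i)_{1\le i\le n+1}$ is exchangeable. If $q_{n,\alpha}<n-1$, let*
$$\rho_{n,\alpha}=\frac{q_{n,\alpha}+1}{1-(q_{n,\alpha}+1)/n}-1-d_X,\tag{3}$$
*and let $\rho_{n,\alpha}=+\infty$ otherwise. Then $\mathcal A_n\succ0$, and the set*
$$\mathcal E_\alpha^n=\{z\in\mathbb R^\ell:(z-Z_0^n)^\top\mathcal A_n^{-1}(z-Z_0^n)\le\rho_{n,\alpha}\}$$
*satisfies $\mathbb P(R_{n+1}\in\mathcal E^n_\alpha)\ge1-\alpha$.*

These are the quantities of [2, equations (23) to (27)], including the convention that $\mathcal E^n_\alpha=\mathbb R^\ell$ when $q_{n,\alpha}\ge n-1$. That case cannot occur once $n\ge4(p+1)/\alpha$ (Proposition 4.2). Theorem 1.1 follows with $\widetilde Y_{n+1}=\widehat f(X_{n+1})+Z_0^n$, which is the predictor corrected by the (ridge) linear regression of $R$ on $X$.

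### 3.4 From the score to the ellipsoid

*Proof of Theorem 3.1.*

**Step 1: computing $h$.** Apply the Cauchy–Schwarz inequality to the vectors $(a,\widehat\Sigma^{1/2}b)$ and $(1,\widehat\Sigma^{-1/2}(v-\overline V_n))$. This gives
$$\varphi(v)^2\le\big(a^2+b^\top\widehat\Sigma b\big)\big(1+D(v)\big),$$
with equality for $a=1$ and $b=\widehat\Sigma^{-1}(v-\overline V_n)$. By (1),
$$h(v)=\frac{1+D(v)}n.\tag{4}$$
The $n_\alpha$-th smallest of $h(V_1),\dots,h(V_n)$ is therefore $\tau:=(1+q_{n,\alpha})/n$.

**Step 2: ranking the scores.** Write $H(z)=h(V_{n+1}(z))$. Then
$$s_i(z)\le h(V_i)\quad(i\le n),\qquad s_{n+1}(z)=\frac{H(z)}{1+H(z)}.\tag{5}$$
For the inequality, remove $\varphi(V_{n+1}(z))^2$ from the denominator in (2). For the equality, the ratio defining $s_{n+1}(z)$ is $t/(1+t)$ with $t=\varphi(V_{n+1}(z))^2/Q(\varphi)$, and $t\mapsto t/(1+t)$ is continuous and increasing.

At $z=R_{n+1}$, the denominator of the scores is $\sum_{j=1}^{n+1}\varphi(V_j)^2+n\lambda\|\nabla\varphi\|^2$, which is symmetric in $V_1,\dots,V_{n+1}$. Permuting the observations thus permutes the scores $s_i(R_{n+1})$, so these scores are exchangeable. By (5), $s_{(n_\alpha)}(z)\le\tau$ for every $z$. Lemma 2.1 now gives
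$$\mathbb P\left(\frac{H(R_{n+1})}{1+H(R_{n+1})}\le\tau\right)\ge1-\alpha.\tag{6}$$

**Step 3: identifying the event.** We complete the square. The invertible matrix $M=\begin{pmatrix}I_k&0\\-\widehat A_n&I_\ell\end{pmatrix}$ satisfies
$$M\widehat\Sigma M^\top=\begin{pmatrix}\widehat\Sigma^{XX}&0\\0&\mathcal A_n\end{pmatrix},\qquad M\big(V_{n+1}(z)-\overline V_n\big)=\begin{pmatrix}X^c_{n+1}\\z-Z_0^n\end{pmatrix}.$$
Hence $\mathcal A_n\succ0$ and, by (4),
$$nH(z)=1+d_X+(z-Z_0^n)^\top\mathcal A_n^{-1}(z-Z_0^n).\tag{7}$$
If $\tau\ge1$, that is if $q_{n,\alpha}\ge n-1$, the inequality $H(z)/(1+H(z))\le\tau$ holds for all $z$. If $\tau<1$, it is equivalent to $nH(z)\le n\tau/(1-\tau)$. Comparing (3) and (7), we obtain in both cases
$$\Big\{z:\frac{H(z)}{1+H(z)}\le\tau\Big\}=\mathcal E^n_\alpha.\tag{8}$$
Thus (6) is the claimed inequality. ∎

**Remark (The radius is attained).** Take $\lambda=0$, $\widehat f=0$ and $\alpha\ge1/(p+1)$. Repeat each of $p+1$ affinely independent points $r\ge2$ times, and list them in uniformly random order, so that $n+1=r(p+1)$. An affine function can take arbitrary values at these points. By (2), a point occurring $N$ times among $V_1,\dots,V_n$ therefore has $h=1/N$. Since $n_\alpha\le rp$, we get $\tau=1/r$ and $H(R_{n+1})=1/(r-1)=\tau/(1-\tau)$. So $R_{n+1}$ always lies on the boundary of $\mathcal E^n_\alpha$. For this exchangeable law, any strictly smaller radius has coverage zero.

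## 4 Asymptotic study of the approximation

### 4.1 Comparison with the exact conformal region

Let $\widehat\mu(z)$ be the average of $V_1(z),\dots,V_{n+1}(z)$, and let $W_i(z)=V_i(z)-\widehat\mu(z)$. The joint Mahalanobis score of [2] is
$$S_i(z)=W_i(z)^\top\widetilde\Sigma(z)^{-1}W_i(z),\qquad\widetilde\Sigma(z)=\frac1n\sum_{j=1}^{n+1}W_j(z)W_j(z)^\top+\lambda I_p.$$
Its conformal region is $\mathcal C^n_\alpha=\{z:S_{n+1}(z)\le S_{(n_\alpha)}(z)\}$. We also consider the ellipsoid whose radius is not corrected,
$$\mathcal I^n_\alpha=\{z:(z-Z_0^n)^\top\mathcal A_n^{-1}(z-Z_0^n)\le q_{n,\alpha}-d_X\}.$$

**Proposition 4.1.** *For every $i$ and $z$, we have $s_i(z)=\frac1{n+1}+\frac1nS_i(z)$. Moreover,*
$$\mathcal I^n_\alpha\subset\mathcal C^n_\alpha\subset\mathcal E^n_\alpha .$$

The second inclusion is the one obtained in [2]. In terms of $S_i$, the inequality in (5) reads $S_i(z)\le D(V_i)+1/(n+1)$, which is exactly the bound extracted there from the score matrix.

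### 4.2 The volume lost by the approximation

The first inclusion shows that the approximation is tight for every sample.

**Proposition 4.2.** *Let $K=2(p+1)/\alpha$ and $n\ge2K$. Then $q_{n,\alpha}<n-1$, and*
$$0\le\rho_{n,\alpha}-(q_{n,\alpha}-d_X)\le\frac{2K^2}n .$$
*There is a constant $c=c(p,\ell,\alpha)$ such that*
$$\operatorname{Vol}(\mathcal E^n_\alpha\setminus\mathcal C^n_\alpha)\le c\,\sqrt{\det\mathcal A_n}\;n^{-\min(1,\ell/2)}.$$
*If the observations are i.i.d. and $\mathbb E\|R_1\|^2<\infty$, this volume is almost surely $O(n^{-\min(1,\ell/2)})$.*

In [3], the difference of volumes is stated to vanish in probability when $\mathbb E\|V_1\|^{4q}<\infty$ for some $q>1$. Proposition 4.2 gives an almost sure rate, with two moments on the residual and none on the input.

## 5 Perspectives

Step 2 does not use the fact that the test functions are affine. They can be replaced with any fixed finite-dimensional space of measurable functions, with any fixed nonnegative quadratic penalty, provided that $Q$ is almost surely positive definite. Inequality (6) then holds with $\tau$ the $n_\alpha$-th smallest of $h(V_1),\dots,h(V_n)$. For polynomials, it gives a prediction set that is a sublevel set of a single empirical Christoffel polynomial, without sample splitting. It would be interesting to compare the volume of these sets with that of $\mathcal E^n_\alpha$ on non-elliptical data.

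## Appendix A. Proofs for Section 4

*Proof of Proposition 4.1.* Write $\varphi(v)=a+b^\top(v-\widehat\mu(z))$. Since the $W_j(z)$ sum to zero,
$$Q(\varphi)+\varphi(V_{n+1}(z))^2=(n+1)a^2+n\,b^\top\widetilde\Sigma(z)b.$$
The left side is positive for $\varphi\ne0$, so $\widetilde\Sigma(z)\succ0$. As $\varphi(V_i(z))=a+b^\top W_i(z)$, the Cauchy–Schwarz argument of Step 1 gives $s_i(z)=1/(n+1)+S_i(z)/n$. Hence
$$\mathcal C^n_\alpha=\{z:s_{n+1}(z)\le s_{(n_\alpha)}(z)\},$$
and (5) and (8) give $\mathcal C^n_\alpha\subset\mathcal E^n_\alpha$.

By the definition of $H$, we have $\varphi(V_{n+1}(z))^2\le H(z)Q(\varphi)$. Inserting this in (2) yields $s_i(z)\ge h(V_i)/(1+H(z))$ for $i\le n$. If $z\in\mathcal I^n_\alpha$, then $H(z)\le\tau$ by (7), so
$$s_{n+1}(z)=\frac{H(z)}{1+H(z)}\le\frac{\tau}{1+H(z)}\le s_{(n_\alpha)}(z).$$
Thus $z\in\mathcal C^n_\alpha$. ∎

*Proof of Proposition 4.2.* By (4),
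$$\sum_{i=1}^nh(V_i)=1+\operatorname{Tr}\big(\widehat\Sigma^{-1}(\widehat\Sigma-\lambda I_p)\big)\le p+1 .$$
At least $n+1-n_\alpha=\lfloor\alpha(n+1)\rfloor\ge\alpha n/2$ of these positive terms are at least $\tau$. Hence $\tau\le K/n\le1/2$, and $q_{n,\alpha}<n-1$. Writing $\rho=\rho_{n,\alpha}$, formula (3) gives
$$\rho\le\frac{n\tau}{1-\tau}\le2K,\qquad\delta:=\rho-(q_{n,\alpha}-d_X)=\frac{n\tau^2}{1-\tau}\in\Big[0,\frac{2K^2}n\Big].$$

Let $\kappa_\ell$ be the volume of the unit ball of $\mathbb R^\ell$, and let $t_+=\max(t,0)$. By Proposition 4.1,
$$\operatorname{Vol}(\mathcal E^n_\alpha\setminus\mathcal C^n_\alpha)\le\operatorname{Vol}(\mathcal E^n_\alpha\setminus\mathcal I^n_\alpha)=\kappa_\ell\sqrt{\det\mathcal A_n}\,\big(\rho_+^{\ell/2}-(\rho-\delta)_+^{\ell/2}\big).$$
If $\ell=1$, the last factor is at most $\sqrt\delta$. If $\ell\ge2$, it is at most $\frac\ell2(2K)^{\ell/2-1}\delta$ by the mean value theorem. This proves the volume bound.

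Finally, $0\prec\mathcal A_n\preceq\widehat\Sigma^{RR}$, so $\det\mathcal A_n\le\det\widehat\Sigma^{RR}$. For i.i.d. square integrable residuals, $\widehat\Sigma^{RR}$ converges almost surely by the strong law of large numbers. Hence $\det\mathcal A_n$ is almost surely bounded. ∎
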